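# Worse than autarky: trade among moral agents in a market for lemons

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two agents with Kantian degree of morality $\kappa\in(0,1)$ choose asking prices and a purchase threshold before learning who will sell an item. Only the seller observes quality, and trading the low quality destroys surplus. For every $\kappa$, I find an open set of such markets with no Nash equilibrium, pure or mixed. These markets have $\varepsilon$-equilibria for every $\varepsilon>0$, and for small $\varepsilon$ all of them yield less material surplus than no trade. The loss can be arbitrarily close to $\kappa/(1-\kappa)$ times the first-best surplus, and this factor is tight. For $\kappa>\sqrt2-1$, the markets can be chosen so that the same conclusions hold for correlated equilibria. Altruists of the same degree reach efficiency in all their pure equilibria of these markets. The result requires a continuum of prices: a suitable finite grid restores an efficient equilibrium.

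**JEL codes:** C72; C78; D82; D91

**Keywords:** bilateral trade; adverse selection; *homo moralis*; equilibrium existence; altruism

## 1 Introduction

Adverse selection can close a market in which some exchanges would benefit both parties (Akerlof, 1970). Among self-interested traders, that is also the worst it can do. Anyone can refuse to trade, so expected equilibrium surplus is never negative. It is tempting to think that moral concerns can only raise this floor.

Rivero-Wildemauwe (2025) gives reasons for such optimism. His traders have the *homo moralis* preferences of Alger and Weibull (2013): they put weight $\kappa$ on the payoff they would earn if their partner copied their strategy. When low quality items are not worth trading, enough morality makes the efficient outcome the only pure equilibrium outcome, provided that the probability $\lambda$ of high quality reaches a threshold $\lambda_1$. Below $\lambda_1$ his game has no pure equilibrium, and his analysis makes no prediction.

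Here I ask whether the efficiency result can be extended below $\lambda_1$. One might let agents randomise, play asymmetrically, optimise only approximately, or follow a mediator. One might also settle for a fraction of the first-best surplus.

For sufficiently moral agents, I determine the most that these relaxations deliver as the optimisation error vanishes. The answer depends on a second threshold, $\lambda_0$. Up to $\lambda_0$, it is one half of the first best. Between $\lambda_0$ and $\lambda_1$ there is no exact equilibrium, and all approximate equilibria converge to a single allocation, in which an item changes hands with probability one half whatever its quality. If the average item is not worth trading, this allocation is worse than closing the market.

The effect is not confined to high degrees of morality. For every $\kappa\in(0,1)$, there are markets where all sufficiently accurate approximate Nash equilibria destroy almost $\kappa/(1-\kappa)$ times the first-best surplus. No larger factor is possible. In other markets, whose pure equilibria are all efficient, exact mixed equilibria approach the same bound.

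The closest reference is Rivero-Wildemauwe (2025). I take from it the model and the device of moving one's own price and threshold together, which leaves the moral payoff unchanged. Alger and Rivero-Wildemauwe (2024) study a related situation experimentally. Alger and Weibull (2017) already show that morality can worsen outcomes, for instance in repeated games. Bomze, Schachinger and Weibull (2021) find finite games with no symmetric equilibrium between partly moral players, who may dislike randomising. The non-existence found here covers asymmetric profiles and holds even when utility is linear in probabilities.

Non-existence caused by discontinuous payoffs goes back to Sion and Wolfe (1957). In a common-value auction, Lauermann and Speit (2023) find that equilibrium can fail on a continuum, while bidders pool on adjacent points of a grid. A similar contrast appears below. Finally, Durvasula and Roughgarden (2026) give conditions under which self-interested traders in lemons markets secure a constant share of the first best. What I add is a tight bound of the opposite sign, approached in markets where no selection among approximate equilibria avoids the loss.

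Section 2 sets out the model and Section 3 states the main results. Section 4 turns to altruists and Section 5 concludes. The appendices contain the proofs.

## 2 Framework

An item has high quality $h$ with probability $\lambda\in(0,1)$ and low quality $l$ otherwise. Quality $Q$ costs the *Seller* $r_Q$ and is worth $v_Q$ to the *Buyer*, where
$$0<v_l<r_l<r_h<v_h.$$
I call these five parameters a *market*, and a low quality item a *lemon*.

A pure strategy $x_i=(p_{ih},p_{il},\bar p_i)\in\mathbb R_+^3$ lists a price for each quality and a purchase threshold. A fair coin then assigns the roles. The item is sold at the *Seller*'s price if that price does not exceed the *Buyer*'s threshold. With $\lambda_h=\lambda$ and $\lambda_l=1-\lambda$, the material payoff is
$$\pi(x_i,x_j)=\frac12\sum_{Q\in\{h,l\}}\lambda_Q\Big[(p_{iQ}-r_Q)\mathbf 1\{p_{iQ}\le\bar p_j\}+(v_Q-p_{jQ})\mathbf 1\{p_{jQ}\le\bar p_i\}\Big].$$
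An agent with degree of morality $\kappa\in(0,1)$ has utility
$$U(x_i,x_j)=(1-\kappa)\,\pi(x_i,x_j)+\kappa\,\pi(x_i,x_i).\tag{1}$$
Write $K=\kappa/(1-\kappa)$. Material surplus is $W=\mathbb E[\pi(x_1,x_2)+\pi(x_2,x_1)]$. It equals $0$ under autarky. Its first-best value is $W^*=\lambda(v_h-r_h)$, obtained when exactly the high quality is traded.

**Definition 2.1.** *A random pair $(x_1,x_2)$ with finite expected payments is an $\varepsilon$-correlated equilibrium if*
$$\mathbb E\,U(\phi(x_i),x_j)\le \mathbb E\,U(x_i,x_j)+\varepsilon$$
*for both players and every measurable $\phi$ for which the left side is defined. It is an $\varepsilon$-Nash equilibrium if, in addition, $x_1$ and $x_2$ are independent. Exact equilibria have $\varepsilon=0$.*

For independent strategies this is the usual notion. Finite payments are then no restriction, because a finite best-reply payoff bounds $p\Pr(\bar p_j\ge p)$.

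Under this definition an agent universalises the pure strategy she has drawn. She might instead universalise her lottery, as in Bomze, Schachinger and Weibull (2021). Payoffs would then depend only on the separate distributions of her price pair and her threshold, and drawing these independently makes the two readings agree. Every $\varepsilon$-equilibrium in that sense thus gives an $\varepsilon$-Nash equilibrium in mine with the same trade probabilities. My non-existence result and my conclusions about all equilibria therefore carry over.

### 2.1 Benchmark: Pure strategies and a bound on losses

Define
$$\lambda_1=\frac{r_h-r_l}{v_h-r_l},\qquad \lambda_e=\frac{r_h-v_l}{v_h-v_l},\qquad \kappa_1=\frac{r_h-r_l}{r_h-v_l}.$$
By Proposition 4.5 of Rivero-Wildemauwe (2025), an efficient pure equilibrium exists if and only if $\lambda\ge\lambda_1$ and $\kappa\ge\kappa_1$. Any other pure equilibrium requires $\lambda\ge\lambda_e$, and $\lambda_e>\lambda_1$.

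A moral agent who stays out of the market gives up her moral payoff. The option to stay out therefore provides only the following guarantee.

**Proposition 2.2.** *In any market, every $\varepsilon$-correlated equilibrium satisfies*
$$W\ge-KW^*-\frac{2\varepsilon}{1-\kappa}.$$

## 3 Adverse selection: Trade at a loss

Let $v_e=\lambda v_h+(1-\lambda)v_l$ and $r_e=\lambda r_h+(1-\lambda)r_l$ be the expected valuation and cost. Define
$$p_e=\frac{v_e+r_e}{2},\qquad \lambda_0=\frac{r_l-v_l}{v_h+r_h-v_l-r_l},\qquad m=\lambda(v_h-r_l).$$
Notice that $\lambda>\lambda_0$ if and only if $p_e>r_l$.

I use two kinds of conditions. The first makes agents care enough about trading the high quality:
$$K(v_h-r_h)>r_h+m.\tag{2}$$
The second makes them care enough about not trading lemons. It has two alternative forms:
$$K(r_l-v_l)>m,\tag{3}$$
$$\lambda<\tfrac12\quad\text{and}\quad(1-2\lambda)K(r_l-v_l)>2(p_e-r_l).\tag{4}$$
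In any given market, (2) and (3) hold for all $\kappa$ close enough to one. Condition (4) serves to reach small values of $\kappa$.

### 3.1 Intermediate probability of high quality

The following is the main result.

**Proposition 3.1.** *Consider a market with $\lambda_0<\lambda<\lambda_1$. Assume (2), together with (3) or (4). Then:*

1. *There is no Nash equilibrium in pure or mixed strategies.*
2. *There is a symmetric $\varepsilon$-Nash equilibrium for every $\varepsilon>0$.*
3. *Along every sequence of $\varepsilon$-Nash equilibria with $\varepsilon\to0$, symmetric or not, the probability of trade of each quality tends to $1/2$. Hence*
$$W\longrightarrow\frac{v_e-r_e}{2}.$$

*Under (3), parts 1 and 3 also hold for correlated equilibria.*

To see the intuition, note that a strategy earns the full moral payoff when $p_{ih}\le\bar p_i<p_{il}$. The agent would then buy her own good item and reject her own lemon. This restricts only the order of her three numbers. A lemon priced just above her own threshold passes the test, yet a partner with a slightly higher threshold buys it.

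When $\lambda<\lambda_1$, undercutting in order to sell lemons pushes prices below $r_h$. Good items are then sold at a loss, so each agent would like to stay just above her partner's threshold. In the end, the agent with the lower threshold sells both qualities and the other sells neither. The two positions are equally attractive when $p-r_e=v_e-p$, that is, at the price $p_e$.

If $v_e<r_e$, both positions lose money at that price. The agents accept the loss because each one's strategy would be fully efficient against a copy of itself.

### 3.2 Low probability of high quality

When $\lambda\le\lambda_0$, the price $p_e$ leaves no profit on lemons. The loss can then be avoided, but efficiency remains out of reach.

**Proposition 3.2.** *Consider a market with $\lambda\le\lambda_0$ and $\lambda<\lambda_1$, and assume (2) and (3). Every sequence of $\varepsilon$-correlated equilibria with $\varepsilon\to0$ has $\limsup W\le W^*/2$. For every $\varepsilon>0$, some $\varepsilon$-Nash equilibrium has $W=W^*/2$.*

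As an illustration, take $(v_l,r_l,r_h,v_h)=(1,2,3,4)$ and any $\kappa\in[4/5,1)$. Then $W^*=\lambda$, and conditions (2) and (3) hold for all $\lambda<\lambda_1=1/2$.

| Probability of high quality | Highest equilibrium surplus as $\varepsilon\to0$ |
|---|---|
| $0<\lambda\le 1/4$ | $\lambda/2$ |
| $1/4<\lambda<1/2$ | $\lambda-1/2$, which is negative |
| $1/2\le\lambda<1$ | $\lambda$ |

An improvement in average quality can thus turn the best attainable surplus from positive to negative.

### 3.3 The size of the loss

The bound in Proposition 2.2 cannot be improved, even for the best approximate equilibrium.

**Proposition 3.3.** *Fix $\kappa\in(0,1)$ and $\eta\in(0,K)$. There is a nonempty open set of markets that satisfy the assumptions of Proposition 3.1 and in each of which, for all small enough $\varepsilon$, every $\varepsilon$-Nash equilibrium has*
$$W<-\Big(\frac{\kappa}{1-\kappa}-\eta\Big)W^*.\tag{5}$$
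*If $\kappa>\sqrt2-1$, the markets can be chosen to satisfy (3), and (5) then holds for every $\varepsilon$-correlated equilibrium as well.*

The worst-case loss relative to the first best therefore rises with morality, without bound as $\kappa\to1$. Losses of the same size also occur in exact equilibrium, inside the region where the pure-strategy analysis predicts efficiency.

**Proposition 3.4.** *Fix $\kappa\in(0,1)$ and $\eta\in(0,K)$. There is a market with $\lambda_1<\lambda<\lambda_e$ and $\kappa>\kappa_1$ that has a symmetric mixed Nash equilibrium satisfying (5).*

### 3.4 Finite price grids

Rivero-Wildemauwe (2025) observes that a finite grid guarantees a mixed equilibrium. However fine the grid is, its equilibria can be far from the approximate equilibria of the original game.

**Proposition 3.5.** *Assume (2) and $\lambda(r_h-r_l)\le(1-\lambda)(r_l-v_l)$. Restrict prices and thresholds to a finite set containing $r_l$ and some larger number. Then there is an efficient pure equilibrium.*

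These assumptions hold in the first two rows of the table and in the markets constructed for Proposition 3.3. On a grid, an agent can price her lemon at the point immediately above her threshold. Her partner then cannot exceed that threshold without buying the lemon.

## 4 A comparison with altruism

An altruist of degree $\alpha$ maximises $\pi(x_i,x_j)+\alpha\,\pi(x_j,x_i)$. In the cases studied by Rivero-Wildemauwe (2025), altruism is generally the weaker remedy. Here the ranking is reversed.

**Proposition 4.1.** *Under the assumptions of Proposition 3.1, suppose that $v_e<r_e$. The game between two altruists of degree $\alpha=\kappa$ has pure equilibria, and all of them are efficient.*

An altruist counts the harm done by a lemon that her partner actually buys. A moral agent counts it only if she would have bought that lemon herself.

## 5 Discussion

For sufficiently moral agents, the requirement $\lambda\ge\lambda_1$ is not a by-product of restricting attention to pure strategies. Below that threshold, mixing and mediation deliver at most half of the first best as optimisation errors vanish. In part of the region, they cannot even match autarky.

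Two limits should be kept in mind. First, I have not characterised markets that violate (2), or both (3) and (4). Second, the unavoidable loss depends on agents being able to adjust prices freely. Proposition 3.5 shows that a minimum price increment can make efficiency an equilibrium again, although I do not claim that it is the only equilibrium.

## A Appendix to Section 2

**Proof of Proposition 2.2.** The strategy $(r_h,r_l,0)$ sells only at cost, buys only at price zero, and does not trade with itself. Its utility is nonnegative, so each player's equilibrium utility is at least $-\varepsilon$. Adding the two utilities and using $\pi(x,x)\le W^*/2$ gives $(1-\kappa)W+\kappa W^*\ge-2\varepsilon$. ∎

## B Appendix to Section 3

**Notation.** Subtract $r_l$ from all prices and thresholds, and write a strategy as $(h_i,l_i,t_i)\in[-r_l,\infty)^3$. Put
$$\mu=1-\lambda,\quad d=r_h-r_l,\quad H=v_h-r_h,\quad L=r_l-v_l,\quad b=p_e-r_l.$$
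Then $m=\lambda(d+H)$ and $2b=\lambda(2d+H)-\mu L$, so $b<m$. The inequality $\lambda<\lambda_1$ means $m<d$, and $\lambda>\lambda_0$ means $b>0$. Either (3) or (4) implies $b<KL$.

Multiplied by $2/(1-\kappa)$, utility becomes
$$\begin{aligned}u_i={}&\lambda\big[(h_i-d)\mathbf 1\{h_i\le t_j\}+(d+H-h_j)\mathbf 1\{h_j\le t_i\}+KH\,\mathbf 1\{h_i\le t_i\}\big]\\&+\mu\big[l_i\mathbf 1\{l_i\le t_j\}-(L+l_j)\mathbf 1\{l_j\le t_i\}-KL\,\mathbf 1\{l_i\le t_i\}\big].\end{aligned}$$

**Standing assumptions.** In Lemmas B.1 to B.6, assume $m<d$ and (2). Fix a sequence of $\varepsilon_n$-equilibria with $\varepsilon_n\to0$, in one of two cases:

- **Case I:** (3) holds and the equilibria may be correlated.
- **Case II:** (4) holds and the equilibria are Nash.

I omit the index $n$, and $o(1)$ refers to $n\to\infty$. An exact equilibrium is treated as a constant sequence. Fix $z_0\in(m,d)$ with $KH>r_h+z_0$ and, in Case I, also $z_0<KL$.

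A deviation may be applied on any event determined by the deviator's own strategy. Some deviations depend on a small $\delta>0$, and I compute the pointwise limit of their gain as $\delta\downarrow0$, for fixed $n$. The new threshold is always either the old one or bounded by a constant. The gains therefore have an integrable lower bound, and by Fatou's lemma the expected limiting gain is at most $2\varepsilon_n/(1-\kappa)=o(1)$.

**Lemma B.1.** *If the event $A\subseteq\{l_i\le z_0\}$ is determined by $x_i$, then*
$$\mathbb E\big[\mathbf 1_A\,(l_i\mathbf 1\{l_i\le t_j\}-KL)\big]\le o(1).$$

*Proof.* In Case I the integrand is nonpositive. In Case II, let $c_i=\sup_p p\Pr(t_j\ge p)$, which is finite because best-reply payoffs are. By independence, it suffices to show that $c=\max\{c_1,c_2\}$ has $\limsup c\le KL$. Suppose instead that, along a subsequence and after relabelling, $c=c_1\ge KL+2\gamma$ for a fixed $\gamma>0$.

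*Player 1's lemon price.* Write $R(p)=p\Pr(t_2\ge p)$. By Markov's inequality, there is $\zeta=o(1)$ such that the following event $S$ has probability $1-o(1)$: the price $l_1$ maximises $R(p)-KL\,\mathbf 1\{p\le t_1\}$ to within $\zeta$. On $S$, for large $n$,
$$R(l_1)\ge c-KL-\zeta\ge\gamma\qquad\text{and}\qquad l_1\ge c-\zeta.$$
If the second inequality failed, some $p$ would have $R(p)>l_1+\zeta\ge R(l_1)+\zeta$. Such a $p$ exceeds $l_1$, so it carries no larger moral penalty. This contradicts the definition of $S$.

*Player 2's threshold.* Define
$$\psi(t)=\mu\,\mathbb E[(L+l_1)\mathbf 1\{0<l_1\le t\}],\qquad C=\lambda(2d+H+c).$$
Take a strategy of Player 2 with threshold $t>0$, and replace both her threshold and her high quality price by $0$. She saves $\psi(t)$ on lemons. She loses at most $\lambda(d+H)$ on high quality purchases and at most $\lambda(d+c)$ on high quality sales. Her moral payoff does not fall. Her gain is thus at least $\psi(t)-C$.

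The ratio $C/[\mu(L+c)]$ is monotone in $c$. By (4), it is below one both at $c=KL$ and in the limit $c\to\infty$. Hence there are fixed $\theta,\tau\in(0,1)$ such that, for large $n$,
$$C\le\theta\mu(L+c-\zeta)(1-\tau).$$
Let $y$ be the least number with $\Pr(S,\ l_1\le y)\ge1-\tau$. Then $y>0$ and $\Pr(S,\ l_1\ge y)\ge\tau-o(1)$. For $t\ge y$ we have $C\le\theta\psi(t)$. Deviating whenever $t_2\ge y$ therefore gains at least
$$(1-\theta)\,\mathbb E[\psi(t_2)\mathbf 1\{t_2\ge y\}]\ge(1-\theta)\mu\,\mathbb E[\mathbf 1_S\mathbf 1\{l_1\ge y\}R(l_1)]\ge(1-\theta)\mu\gamma(\tau-o(1)).$$
This gain does not vanish, a contradiction. ∎

**Lemma B.2.** $\Pr(h_i\le t_j\le\min\{t_i,z_0\})=o(1)$.

*Proof.* Let $s_i=\min\{t_i,z_0\}$. Whenever $h_i\le s_i$, replace $h_i$ by $s_i+\delta$ and $t_i$ by $\max\{t_i,s_i+\delta\}$. In the limit, purchases and the moral payoff are unchanged. If $t_j>s_i$, the high quality item is still sold, at a weakly higher price. If $h_i\le t_j\le s_i$, it is no longer sold, which saves at least $\lambda(d-z_0)>0$. Otherwise nothing changes. ∎

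The next lemma adds up the two players' gains from capping their thresholds at a common level. For a fixed $z\in(0,z_0]$, define
$$E_i=\{t_i>z\},\qquad Q(z)=\Pr(E_1\cap E_2),$$
$$X_i=\mathbf 1\{z<h_i\le t_j\},\qquad Y_i=\mathbf 1\{z<l_i\le t_j\},$$
$$D_i=\lambda KH\,\mathbf 1\{z<t_i<h_i\}+\mu KL\,\mathbf 1\{z<l_i\le t_i\}.$$
Thus $X_i$ and $Y_i$ record Player $i$'s sales at prices above $z$.

**Lemma B.3.** *For every fixed $z\in(0,z_0]$,*
$$\begin{aligned}2(z-\lambda d)Q(z)&+\sum_i\mathbb E\big[D_i+\mathbf 1_{E_i}(\mu LY_i-\lambda HX_i)\big]\\&+\sum_i\mathbb E\big[\mathbf 1_{E_i^c}\big(\mu(L+l_i)Y_i-(m-\lambda h_i)X_i\big)\big]\le o(1).\end{aligned}\tag{6}$$

*Proof.* On $E_i$, let Player $i$ switch to $(z+\delta,z+2\delta,z+\delta)$. Her limiting gain on that event is
$$\begin{aligned}&(z-\lambda d)\mathbf 1_{E_j}+D_i-\lambda(h_i-d)X_i-\mu l_iY_i-(m-\lambda h_j)X_j+\mu(L+l_j)Y_j\\&\quad+\lambda(d-h_i)\mathbf 1\{h_i\le\min\{z,t_j\}\}+\mu\mathbf 1\{l_i\le z\}\big(KL-l_i\mathbf 1\{l_i\le t_j\}\big).\end{aligned}$$
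In the second line, the first term is nonnegative. The second has expectation at least $-o(1)$ over $E_i$, by Lemma B.1. Drop both and add over the players, noting that $X_j$ and $Y_j$ vanish outside $E_i$. The prices of sales made by Player $i$ on $E_i$ cancel, which leaves (6). ∎

**Lemma B.4.** *We have $Q(z_0)=o(1)$. With probability $1-o(1)$ the thresholds differ and, if $i$ denotes the player with the lower one,*
$$h_i\le t_i<h_j\le t_j.\tag{7}$$

*Proof.* Take $z=z_0$ and let $N_i=\{h_i>t_i\}$. Let $A\subseteq N_i$ be determined by $x_i$. Replacing $l_i$ by $h_i$ on $A$ has no moral cost, so
$$\mathbb E[\mathbf 1_A h_i\mathbf 1\{h_i\le t_j\}]\le\mathbb E[\mathbf 1_A l_i\mathbf 1\{l_i\le t_j\}]+o(1).\tag{8}$$
Replacing $h_i$ by $t_i$ on $A$ gains at least $\lambda(KH-r_h-h_i\mathbf 1\{h_i\le t_j\})$, because $t_i-d\ge-r_h$. Together with (8), this yields
$$(KH-r_h-z_0)\Pr(A)\le\mathbb E[\mathbf 1_A l_iY_i]+o(1).\tag{9}$$
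In particular, $\Pr(N_i,\ l_i\le z_0)=o(1)$. Applying (8) to $A=\{t_i\le z_0<h_i\}$ then gives
$$\mathbb E[\mathbf 1_{E_i^c}h_iX_i]\le\mathbb E[\mathbf 1_{E_i^c}l_iY_i]+o(1).$$

For $h>z_0$ we have $m-\lambda h\le\theta\mu h$, where $\theta=(m-\lambda z_0)/(\mu z_0)\in(0,1)$. Also, $\mathbf 1_{E_i}X_i\le\mathbf 1_{E_1\cap E_2}$. Hence (6) implies
$$2(z_0-m)Q(z_0)+\sum_i\mathbb E\big[D_i+(1-\theta)\mu\mathbf 1_{E_i^c}l_iY_i\big]\le o(1).$$
Every term is nonnegative, so each is $o(1)$. The term $D_i$ gives $\Pr(N_i\cap E_i)=o(1)$. Inequality (9) with $A=N_i\setminus E_i$ gives $\Pr(N_i\setminus E_i)=o(1)$.

Thus, with probability $1-o(1)$, we have $h_1\le t_1$, $h_2\le t_2$ and $\min\{t_1,t_2\}\le z_0$. Outside a further event of probability $o(1)$, Lemma B.2 shows that $t_i\le t_j$ implies $h_j>t_i$. This rules out equal thresholds and proves (7). ∎

**Lemma B.5.** *Suppose $b>0$. Then $Q(z)=o(1)$ for every $z\in(b,z_0]$, and $\Pr(l_i\le t_i)=o(1)$ for both players.*

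*Proof.* Take any $z\in(0,z_0]$. On the event (7), at most one of $X_1,X_2$ equals one. Moreover, $\mathbf 1_{E_i^c}(m-\lambda h_i)X_i\le m\mathbf 1_{N_i}$. By Lemma B.4, inequality (6) therefore gives
$$(2z-2\lambda d-\lambda H)Q(z)+\sum_i\mathbb E\big[D_i+\mu L\mathbf 1_{E_i}Y_i+\mu\mathbf 1_{E_i^c}l_iY_i\big]\le o(1).\tag{10}$$

Let $\mathcal Z$ be the set of $Z\in(b,z_0]$ with $Q(Z)=o(1)$. It contains $z_0$, and it is an interval because $Q$ is nonincreasing. For $Z\in\mathcal Z$, inequality (10) at level $Z$ shows that
$$\mathbb E[l_i\mathbf 1\{t_i\le Z<l_i\le t_j\}]=o(1),\qquad\Pr(Z<l_i\le t_i)=o(1).\tag{11}$$

Now fix $z\in(b,Z)$, and let $E_i,Y_i$ refer to level $z$. Whenever $z<t_i\le Z$, replace $l_i$ by $t_i+\delta$. The limiting gain, divided by $\mu$, is
$$t_i\mathbf 1\{t_i<t_j\}-\big(l_i\mathbf 1\{l_i\le t_j\}-KL\,\mathbf 1\{l_i\le t_i\}\big).$$
Split the term in parentheses according to $l_i$:

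- The part with $l_i\le z$ has expectation at most $o(1)$, by Lemma B.1.
- The part with $z<l_i\le Z$ is at most $ZY_i$.
- The part with $l_i>Z$ has expectation $o(1)$, by (11).

Consequently,
$$z\Pr(z<t_i\le Z,\ t_i<t_j)\le Z\,\mathbb E[\mathbf 1_{E_i}Y_i]+o(1).$$
The probabilities on the left add up over $i$ to $Q(z)-o(1)$, since ties have vanishing probability and $Q(Z)=o(1)$. Substituting in (10),
$$\Big(2z-2\lambda d-\lambda H+\mu L\frac zZ\Big)Q(z)\le o(1).$$
The coefficient is continuous in $(z,Z)$ and equals $2(Z-b)$ when $z=Z$. If $Z^*=\inf\mathcal Z$ exceeded $b$, it would be positive for some $z<Z^*$ and $Z\in\mathcal Z$, both near $Z^*$. Then $z\in\mathcal Z$, a contradiction. Hence $\mathcal Z=(b,z_0]$.

Finally, choose $Z\in(b,\min\{z_0,KL\})$. Whenever $l_i\le\min\{t_i,Z\}$, moving $l_i$ to $\max\{t_i,0\}+1$ gains at least $\mu(KL-Z)$. This event therefore has probability $o(1)$. The event $Z<l_i\le t_i$ is covered by (11). ∎

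**Lemma B.6.** *Suppose $b>0$. With probability $1-o(1)$, one player's prices are both accepted by her partner, and the partner's prices are both rejected. Moreover, no exact equilibrium exists in the case under consideration.*

*Proof.* Fix $b<z<y<\min\{z_0,\,2b/(1+\lambda)\}$. By Lemmas B.4 and B.5, the following event $\Omega$ has probability $1-o(1)$: for some labelling $i,j$ of the players,
$$h_i\le t_i<h_j\le t_j,\qquad t_i\le z,\qquad l_i>t_i,\qquad l_j>t_j.$$

For each player $k$, put $q_k=\min\{l_k,y\}$. Whenever $h_k\le t_k<q_k$, let her move both $h_k$ and $t_k$ to $q_k-\delta(q_k-t_k)$. Her moral payoff is unchanged. Let $g_k$ be the limiting gain from this unilateral deviation. It is bounded, because only trades at prices in $[-r_l,y]$ are affected. On $\Omega$ there are two possibilities.

(a) *Suppose $q_i\le t_j$.* Player $i$ still sells her high quality item, now at $q_i$. She buys no lemon, since $l_j>t_j$, and any new high quality purchase benefits her. Player $j$'s payoff does not change. Indeed, if he deviates then $t_j<y$, so $l_i=q_i\le t_j$ and he was already buying both qualities. Hence
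$$g_1+g_2\ge\lambda(q_i-t_i)>0.$$
If in addition $l_i>t_j$, then $q_i=y$ and the sum is at least $\lambda(y-z)$.

(b) *Suppose $q_i>t_j$.* Player $i$ stops selling her high quality item and starts buying her partner's. Both prices are below $y$, so this gains at least $\lambda(2d+H-2y)$. Her deviation makes her buy a lemon only if $l_j<\min\{l_i,y\}$. Player $j$'s deviation makes him buy one only if $l_i<\min\{l_j,y\}$. At most one of these holds, so
$$g_1+g_2\ge\lambda(2d+H-2y)-\mu(L+y)=2b-(1+\lambda)y>0.$$

Thus $g_1+g_2$ is positive on $\Omega$ and bounded away from zero on $\Omega\cap\{l_i>t_j\}$. Since $\mathbb E[g_1+g_2]\le o(1)$, the latter event has probability $o(1)$. On the rest of $\Omega$, Player $i$ sells both qualities and Player $j$ sells neither.

In an exact equilibrium, $\Omega$ has probability one. Then $\mathbb E[g_1+g_2]>0$, which is impossible. ∎

**Lemma B.7.** *Assume $m<d$, (2), and (3) or (4). Let $a=\max\{b,0\}$, and let $\sigma_\delta$ be the mixed strategy $(\xi,\xi+\delta^2,\xi)$ with $\xi$ uniform on $[a,a+\delta]$. Uniformly over pure strategies, the expected value of $u$ against $\sigma_\delta$ is at most*
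$$\lambda KH+a-\lambda d+O(\delta).$$

*Proof.* Take $\delta$ small enough that $a+\delta<\min\{d,KL\}$. Consider a strategy $(h,l,t)$ and put $\theta=\Pr(\xi\ge t)$.

It buys each quality with probability $1-\theta+O(\delta)$ at a price $a+O(\delta)$. Purchases thus yield $(1-\theta)(m-\mu L-a)+O(\delta)$.

If $h\le t$, high quality sales and their moral term yield at most $\lambda[KH+\theta(a+\delta-d)]$. If $h>t$, they yield at most zero, which is less because $KH>d$.

If $l>t$, lemon sales yield at most $\mu\theta(a+\delta)$. If $l\le t$, they yield less than zero net of the moral penalty.

The total is therefore at most
$$\lambda KH+\theta(a-\lambda d)+(1-\theta)(m-\mu L-a)+O(\delta).$$
The claim follows from $(m-\mu L-a)-(a-\lambda d)=2(b-a)\le0$. ∎

**Proof of Proposition 3.1.** Lemma B.6 gives parts 1 and 3, including the correlated versions under (3). For part 2, let both players use $\sigma_\delta$, with $a=b$. Except with probability $O(\delta)$, one sells both qualities and the other buys both. Each position has material payoff $b-\lambda d+O(\delta)$, and the moral payoff is $\lambda KH$. By Lemma B.7, no deviation gains more than $O(\delta)$. ∎

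**Proof of Proposition 3.2.** By (7), the probability that the high quality is traded tends to $1/2$. This gives the upper bound.

For the construction, $b\le0$ and so $a=0$. Let Player 1 use $\sigma_\delta$ and Player 2 use $(0,d,0)$. The only trade is Player 2's high quality item, so $W=W^*/2$. Player 2 earns $\lambda KH-\lambda d$, which is optimal up to $O(\delta)$ by Lemma B.7. Player 1 has the largest possible moral payoff and makes the only profitable purchase. No sale at a price of at most $0$ is profitable, so she is playing a best reply. ∎

**Proof of Proposition 3.3.** Fix a small $\gamma>0$. For small $\lambda$, set
$$d=1,\qquad H=\frac{1+\gamma}{K},\qquad L=\frac{\lambda(2+H)-2\lambda^2}{1-\lambda},\qquad v_l=\lambda.$$
Then $b=\lambda^2>0$. As $\lambda\to0$, we have $m\to0$, $r_h=v_l+L+1\to1$ and $L/\lambda\to2+H$. Hence $m<d$, (2) and (4) all hold for small $\lambda$. By Proposition 3.1, as $\varepsilon\to0$ the ratio $W/W^*$ tends to
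$$\frac{b-\lambda d}{\lambda H}=-K\,\frac{1-\lambda}{1+\gamma}.$$
For small $\gamma$ and $\lambda$ this is below $-(K-\eta)$. All the inequalities used are strict, so they hold on an open set of markets.

Condition (3) holds for small $\lambda$ if $K(2+H)>1+H$. For small $\gamma$ this follows from $2K^2>1$, that is, from $\kappa>\sqrt2-1$. ∎

**Proof of Proposition 3.4.** *The market.* For $a\in(0,1)$, let
$$I(a)=\int_a^1\frac{z-a}{z^2}\,dz=\ln(1/a)-(1-a).$$
The ratio $(1-a)/I(a)$ is continuous, tends to $0$ as $a\to0$, and tends to $\infty$ as $a\to1$. Choose $a$ so that it lies in $(K-\eta,K)$. Set $d=v_l=1$ and, for large $L$,
$$J=\int_a^1\frac{(L+1)(z-a)}{(L+z)z^2}\,dz,\qquad\mu=\frac{2-a+J}{L+1},\qquad H=\frac{\mu+J}{\lambda}.$$
These definitions imply
$$\mu(L+a)=\lambda(2+H-a).\tag{12}$$
As $L\to\infty$, we have $\lambda\to1$ and $H\to I(a)$. Take $L$ large enough that $KH>1-a$ and $KL>1$. The latter inequality is $\kappa>\kappa_1$. Next, $\lambda H>\mu$ is equivalent to $\lambda>\lambda_1$. Finally, (12) gives $v_e-r_l=a-\lambda<1$, so $\lambda<\lambda_e$.

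*The strategy.* Let $\xi$ have density $f(z)=a/z^2$ on $(a,1)$ and an atom of mass $a$ at $1$. Thus $\Pr(\xi\ge z)=a/z$ on $[a,1]$. By (12),
$$\rho(z):=\frac{\lambda(2+H-z)}{\mu(L+z)}=1-\frac{z-a}{\mu(L+z)}$$
lies in $(0,1)$ for $z\in(a,1]$.

Each player sets $h=t=\xi$. If $\xi=1$, she sets $l=2$. If $\xi<1$, she chooses the $l<1$ solving $\int_a^l\rho f=\int_a^\xi f$, or $l=1$ if there is no such solution. Since $\rho<1$, we always have $l>t$. The lemon price has density $\rho f$ on $(a,1)$ and an atom at $1$ of mass
$$\int_a^1(1-\rho)f=\frac{aJ}{\mu(L+1)}.$$

*Best replies.* Let $B(t)$ be the payoff from purchases with threshold $t$. It is zero for $t\le a$. On $(a,1)$,
$$B'(t)=\big[\lambda(1+H-t)-\mu(L+t)\rho(t)\big]f(t)=-\lambda f(t),$$
so $B(t)=-\lambda(1-a/t)$. At $t=1$ it jumps by $a(\lambda H-J)=\mu a$, to $B(1)=a-\lambda$. It does not increase afterwards.

The profit on a lemon is at most $a$, with equality at every price in $[a,1]$. The profit on a high quality item, $(h-1)\Pr(\xi\ge h)$, is nonpositive and nondecreasing in $h$. Put $u^*=\lambda KH+a-\lambda$. There are four cases.

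- If $h\le t$ and $a\le t<1$, utility is at most $\lambda KH+\lambda(t-1)a/t+\mu a+B(t)=u^*$.
- If $h\le t<a$, it is at most $\lambda KH+\lambda(a-1)+\mu a=u^*$.
- If $h>t$ and $t<1$, it is at most $\mu a$, which is below $u^*$ because $KH>1-a$.
- If $t\ge1$, any saleable lemon price incurs the penalty $KL>a$. Utility is at most $\lambda KH+B(1)=u^*$.

The prescribed strategies attain $u^*$, so the profile is an equilibrium. Their moral payoff is $\lambda KH$, and hence $W=a-\lambda$. As $L\to\infty$, the ratio $W/W^*$ tends to $-(1-a)/I(a)<-(K-\eta)$. ∎

**Proof of Proposition 3.5.** In shifted units, let $s$ be the smallest positive grid point. Let both players use $(0,s,0)$. The outcome is efficient and each earns $\lambda KH+\lambda H$. No deviation makes a profit on lemon sales.

With a threshold $t\le0$, purchases yield at most $\lambda(d+H)$. High quality sales and their moral term yield at most $\lambda\max\{KH-d,0\}=\lambda(KH-d)$.

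With $t\ge s$, purchases yield $\lambda(d+H)-\mu(L+s)<\lambda H$, because $\lambda d\le\mu L$. The remaining terms yield at most $\lambda KH$. Neither kind of deviation is profitable. ∎

## C Appendix to Section 4

**Proof of Proposition 4.1.** Keep the notation of Appendix B. After division by $1-\alpha$, an altruist maximises her own payoff plus $K$ times actual surplus. The two role assignments can be analysed separately.

Fix the *Buyer*'s threshold $t$. Selling the high quality at $t$ gives the *Seller* $t-d+KH\ge KH-r_h>0$, and a lower price gives her less. So in any pure equilibrium she sells it at $t$. She sells the lemon only if $t\ge KL$, and then also at $t$.

In the latter event the *Buyer* obtains $(v_e-r_l)-t+K(v_e-r_e)$. This is negative, since $v_e<r_e$ implies $v_e-r_l<b<KL\le t$. Lowering her threshold would give her zero. Hence every pure equilibrium trades exactly the high quality.

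Finally, take $h=t=0$ and $l=d$. The *Seller* is playing a best reply by the argument above, because $0<KL$. The *Buyer* gains from the high quality purchase and would lose from buying the lemon. This profile is therefore an equilibrium. ∎
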